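# Attainable accuracy of reconstructed models for stable positive network systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sato's reconstruction method clusters a positive network and re-optimizes the reduced model under three constraints: positivity, the interconnection structure of the clusters, and a box of matrices obtained from Perron–Frobenius theory. We ask how much $H^2$ accuracy each constraint costs when the original network is undirected. The first two cost only a constant factor in the worst-case order if the reduced graph has a large fan minor, as a square grid with two corner ports does. On such a grid with $r$ nodes, every two-port network with condition number $\kappa$ has a positive model with relative error $O(\kappa^2e^{-cr/\log\kappa})$. The exponent is optimal up to the constant $c$, even among unconstrained models. The proof rests on a new inequality: spectrally truncated explicit Euler products preserve positivity up to an exponentially small error. The box, however, can destroy convergence. For fine discretizations of the heat equation on which the method was tested, the optimal error is $e^{-\Theta(\sqrt r)}$ without the box and stays above a positive constant with it.

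## I. Introduction

A reduced network model is easiest to interpret when its states are nonnegative and its edges reflect those of the original network. Reconstruction methods obtain such models by clustering the nodes and then optimizing the weights on the graph of the clusters. Misawa and Sato [2] treated this problem by Riemannian optimization. Sato [1] made it tractable for large networks by confining the reduced matrix to a box of stable Metzler matrices, and suggested on experimental grounds that this restriction may be harmless. These works concern local optimization. They leave open how accurate the best feasible model is, and which constraint limits its accuracy.

Positivity is the natural suspect. General positivity-preserving methods [3], [4] are often much less accurate than balanced truncation [5]. Positivity is known to be inexpensive for special classes: symmetric systems with one collocated input and output [6], [7], and Hankel $k$-positive systems [5]. Those results produce sums of first-order lags with positive residues, whereas the residues of a transfer function between two different nodes sum to zero. Recent bounds for network coarsening depend on the chosen projection [8] or on a Nyström approximation error [9].

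For general undirected positive networks, the best size-independent rate known to us comes from uniformization [10]. It needs $O(\kappa\log(1/\delta))$ states per input for accuracy $\delta$, where $\kappa$ is the condition number, and it ignores the prescribed graph. For the heat network of [1], $\kappa$ is proportional to the number of nodes, so this bound gives no reduction.

We make three contributions.

(i) We prove that $O(\log\kappa\,\log(1/\delta))$ positive states per input suffice for every undirected positive network (Theorem 2).

(ii) We realize such models on a prescribed graph (Theorem 3). For two ports on a square grid, the required order matches the worst-case order of unconstrained reduction up to a constant factor (Theorem 4).

(iii) For the heat network of [1], we determine the optimal rate without the box (Theorem 5). With the box, even a global minimizer is asymptotically no better than two uncoupled scalar systems (Theorem 6).

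Section II recalls the reconstruction problems, and Section III states our question. Section IV treats positivity, Section V the interconnection structure, and Section VI the box. Section VII concludes.

*Notation:* Inequalities between vectors or matrices are entrywise. We write $x^\pm:=\max(\pm x,0)$ and $\nu(x):=\|x^-\|_2$. Since $\nu$ is the distance to the nonnegative orthant, it is sublinear and 1-Lipschitz. The $i$th unit vector is $e_i$, and $\mathbb C_+$ is the closed right half-plane. The $H^2$ norm of a transfer function is the $L^2$ norm of its impulse response, with the Frobenius norm on matrices. The symbol $\lesssim$ hides an absolute constant, and $c>0$ is an absolute constant that may change between occurrences.

## II. Preliminaries

### A. Assumptions

The original system is
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $G(s):=C(sI-A)^{-1}B$. We assume the following.

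1. The matrix $A$ is symmetric and Metzler. The spectrum of $L:=-A$ lies in $[a,\kappa a]$, where $a>0$ and $\kappa\ge2$.
2. The columns of $B=C^\top$ are $m$ distinct unit vectors $e_i$. The corresponding nodes are called *ports*.

### B. Initial Reduced Network Model

Partition the nodes into $r$ clusters, with the ports in different clusters, and let $\Pi\in\{0,1\}^{n\times r}$ be the membership matrix. The initial state matrix in [1] is
$$A_r^{(0)}=(\Pi^\top\Pi)^{-1}\Pi^\top A\Pi-\alpha I,\qquad\alpha\ge0.$$
Its off-diagonal pattern defines the *quotient graph*, in which we mark the $m$ clusters containing ports.

Suppose that this graph is connected. Let $\mu_1<0$ be the dominant eigenvalue of $A_r^{(0)}$, with positive right and left eigenvectors $v_1,w_1$ satisfying $w_1^\top v_1=1$. For $0<\epsilon\le-\mu_1$, put
$$\bar A_r:=A_r^{(0)}-(\mu_1+\epsilon)v_1w_1^\top .$$

### C. Reconstruction Problems in [1]

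Let $\mathcal H$ be an undirected graph with $r$ nodes, $m$ of which are marked. We call $(A_r,B_r,C_r)$ *admissible on $\mathcal H$* if:

- $A_r$ is stable and Metzler, and $(A_r)_{ij}=0$ for distinct nonadjacent nodes $i,j$;
- $B_r,C_r\ge0$, and the $i$th input and output are attached only to the $i$th marked node.

As in [1], $A_r$ need not be symmetric, and an edge may have weight zero. Write $G_r$ for the reduced transfer function. The two problems of [1] are the following.

> **Problem 0:** Minimize $\|G-G_r\|_{H^2}$ over models admissible on the quotient graph.
>
> **Problem 1:** Do the same under the additional constraint $-\gamma I\le A_r\le\bar A_r$, where $-\gamma I\le A_r^{(0)}$.

## III. Problem Setting

### A. The cost of the constraints

Let $\mathcal E_0(\mathcal H)$ be the infimum of $\|G-G_r\|_{H^2}/\|G\|_{H^2}$ over models admissible on $\mathcal H$. We write $\mathcal E_0$ when $\mathcal H$ is the quotient graph. Let $\mathcal E_1$ be the corresponding infimum for Problem 1, and $\mathcal E_{\rm free}$ the infimum over all real stable models of order $r$. Then
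$$\mathcal E_{\rm free}\le\mathcal E_0\le\mathcal E_1\le1 .$$

> **Question:** How fast do these three errors decrease with $r$, uniformly in the size of the original network?

### B. Fans in the reduced graph

The *fan* $\mathcal F_{m,N}$ consists of $m$ pairwise adjacent marked nodes and a path of $mN$ unmarked nodes, each adjacent to every marked node. We say that $\mathcal H$ *contains* $\mathcal H'$ if $\mathcal H'$ is a rooted minor of $\mathcal H$. That is, $\mathcal H'$ is obtained by deleting edges, deleting unmarked nodes, and merging unmarked nodes into neighbors.

**Lemma 1:** *If $\mathcal H$ contains $\mathcal H'$, then $\mathcal E_0(\mathcal H)\le\mathcal E_0(\mathcal H')$.*

*Proof:* See Appendix A. □

**Lemma 2:** *Let $q\ge8$ and $r=q^2$. The $q\times q$ grid with two opposite corners marked contains $\mathcal F_{2,N}$ for some $N\ge r/16$.*

*Proof:* See Appendix B. □

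## IV. Theoretical Analysis

### A. Approximate positivity of Euler products

In this subsection, $L$ is any symmetric positive semidefinite matrix with nonpositive off-diagonal entries. Thus $e^{-tL}\ge0$ and $\|e^{-tL}\|_2\le1$ for $t\ge0$.

An Euler step $I-hL$ is nonnegative only if $h\max_iL_{ii}\le1$. A short cascade needs much longer steps, so we must control the negative entries that they create.

**Lemma 3:** *For every $b\ge0$ and all integers $0\le j\le k$,*
$$\nu\big((I-L)^je^{-kL}b\big)\le22^j\,2^{-k}\|b\|_2 .$$

*Proof:* We first show that
$$\nu\big((I-L)e^{-tL}b\big)\le e^{-t}\,\nu\big((I-L)b\big).\tag{2}$$
By continuity, we may assume $b>0$. Put $x:=e^{-tL}b>0$, $z:=(I-L)x$, and $f:=z^-$. Symmetry gives the identity underlying Barta's inequality [11]:
$$f^\top Lf=\sum_i\frac{(Lx)_i}{x_i}f_i^2+\sum_{i<l}(-L_{il})x_ix_l\Big(\frac{f_i}{x_i}-\frac{f_l}{x_l}\Big)^2 .$$
Wherever $f_i>0$, we have $(Lx)_i>x_i$. Hence $f^\top Lf\ge\|f\|_2^2$. Also $f^\top Lz^+\le0$, because $f$ and $z^+$ have disjoint supports. Since $\dot z=-Lz$,
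$$\frac12\frac{d}{dt}\|f\|_2^2=f^\top Lz^+-f^\top Lf\le-\|f\|_2^2,$$
which proves (2).

Now let $P:=e^{-L}$ and $Q:=(I-L)P$. Both have spectral norm at most one. For any real vector $z$, applying (2) to $Pz^+$ gives $\nu(QPz^+)\le e^{-1}\nu(Qz^+)$. As $\|z-z^+\|_2=\nu(z)$, it follows that
$$\nu(QPz)\le e^{-1}\nu(Qz)+(1+e^{-1})\nu(z).$$
Normalize $\|b\|_2=1$ and set $\nu_{i,j}:=\nu(Q^jP^ib)$. Then $\nu_{i,0}=0$ and $\nu_{0,j}\le1$. Taking $z=Q^{j-1}P^ib$ gives
$$\nu_{i+1,j}\le e^{-1}\nu_{i,j}+(1+e^{-1})\nu_{i,j-1}.$$
Because $e^{-1}+(1+e^{-1})/11<1/2$, induction on $i$ yields $\nu_{i,j}\le11^j2^{-i}$. Put $i=k-j$. □

**Theorem 1:** *Let $h_1,\dots,h_l\in(0,h]$, let $T:=\sum_ih_i$, and define*
$$\phi(\lambda):=\prod_{i=1}^l\max(1-h_i\lambda,0).$$
*Then the matrix function $\phi(L)$ satisfies, for every $b\ge0$,*
$$\nu\big(\phi(L)b\big)\lesssim e^{-cT/h}\|b\|_2 .$$

*Proof:* Rescale $L$ and the steps reciprocally so that $h=10^{-5}$, and let $\|b\|_2=1$. Put $k:=\lfloor0.99T\rfloor$ and
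$$\Phi(y):=e^{k(1-y)}\prod_i\big(1+h_i(y-1)\big)=\sum_{j\ge0}\omega_jy^j .$$
For $0\le\lambda\le2$ we have $\phi(\lambda)=e^{-k\lambda}\Phi(1-\lambda)$. We estimate the size and sign of the coefficients and then truncate the series.

*Size.* Every complex $z$ satisfies $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Thus, on the circle $|y|=23$,
$$|\Phi(y)|\le\exp\big(22(T-k)+288hT\big)\le e^{22+0.23T}.$$
Cauchy's estimate gives
$$|\omega_j|\lesssim e^{0.23T}23^{-j}.\tag{3}$$

*Sign.* Let $\beta_i:=h_i/(1-h_i)$ and $p_d:=\sum_i\beta_i^d$. From $\Phi'/\Phi=-k+\sum_i\beta_i/(1+\beta_iy)$ we obtain
$$(j+1)\omega_{j+1}=(p_1-k)\omega_j+\sum_{d=1}^j(-1)^dp_{d+1}\omega_{j-d}.$$
Here $p_1-k\ge T/100$, and
$$\sum_{d\ge1}200^dp_{d+1}=\sum_i\frac{200\beta_i^2}{1-200\beta_i}\le\frac T{200}.$$
We have $\omega_0>0$. Suppose that $0<\omega_{i-1}\le200\omega_i$ for $1\le i\le j$. The recursion then gives $(j+1)\omega_{j+1}\ge T\omega_j/200$, so $\omega_j\le200\omega_{j+1}$ whenever $j+1\le T$. By induction, $\omega_0,\dots,\omega_k>0$.

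*Truncation.* Define $\tilde\phi(\lambda):=e^{-k\lambda}\sum_{j\le k}\omega_j(1-\lambda)^j$. By the positivity of these coefficients, Lemma 3, and (3),
$$\nu\big(\tilde\phi(L)b\big)\le2^{-k}\sum_{j\le k}22^j\omega_j\lesssim e^{0.23T}2^{-k}.$$
On $[0,2]$, (3) gives $|\phi-\tilde\phi|\lesssim e^{0.23T}23^{-k}$. For $\lambda\ge2$, we have $0\le\phi(\lambda)\le e^{-2T}$ and
$$|\tilde\phi(\lambda)|\le\big((\lambda-1)e^{-\lambda}\big)^k\sum_j|\omega_j|\lesssim e^{0.23T-2k}.$$
Since $2^{-k}\le2e^{-0.68T}$, all these bounds are $\lesssim e^{-T/3}$. The spectral theorem and the Lipschitz property of $\nu$ complete the proof. □

### B. A short positive cascade

**Theorem 2:** *Let $A$ satisfy assumption 1, and let $N\ge1$. There are $h_1,\dots,h_N>0$, depending only on $(a,\kappa,N)$, with the following property. For every $b\ge0$ there are vectors $b_1,\dots,b_N\ge0$ such that, for all $s\in\mathbb C_+$,*
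$$\Big\|(sI-A)^{-1}b-\sum_{j=1}^N\psi_j(s)b_j\Big\|_2\lesssim e^{-cN/\log\kappa}\frac{\|b\|_2}{|s+a|},\tag{4}$$
*where $\psi_j(s):=\prod_{i\le j}(1+h_is)^{-1}$.*

*Proof:* By scaling, assume $a=1$ and $\|b\|_2=1$. Put $k:=\lfloor N/(3+\log_2\kappa)\rfloor$, so that $k\ge N/(6\log\kappa)-1$. If $k=0$, the choice $b_j=0$ suffices. Otherwise, define
$$h_j:=\kappa^{-1}(1+1/k)^{\max(j-k-1,\,0)},\qquad b_j:=h_j\big(\phi_{j-1}(L)b\big)^+,\tag{5}$$
where $\phi_j(\lambda):=\prod_{i\le j}\max(1-h_i\lambda,0)$.

The sums $T_j:=h_1+\dots+h_j$ satisfy $T_{j-1}=kh_j$ for $j>k$, and $T_j\le(k+1)h_j$ for all $j$. Let $J$ be the first index with $h_J\ge1$. Then $h_J\le2$ and
$$J\le k+1+k\lceil\log_2\kappa\rceil\le N.$$
Moreover, $b_j=0$ for $j>J$.

We first bound the error before positive parts are taken. Fix $\lambda\in[1,\kappa]$ and write $\pi_j:=\prod_{i\le j}(1-h_i\lambda)$. Then
$$(s+\lambda)h_j\pi_{j-1}\psi_j=\pi_{j-1}\psi_{j-1}-\pi_j\psi_j .$$
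Let $l\le J$ be the first index with $h_l\lambda\ge1$. Summing up to $l$ gives
$$\frac1{s+\lambda}-\sum_{j\le J}h_j\phi_{j-1}(\lambda)\psi_j(s)=\frac{\pi_l\psi_l(s)}{s+\lambda}.\tag{6}$$
If $l\le k+1$, then $h_l\lambda=1$ and $\pi_l=0$. Otherwise $h_l\lambda\le2$, and
$$|\pi_l|\le\pi_{l-1}\le e^{-\lambda T_{l-1}}\le e^{-k}.$$
Thus the modulus of (6) is at most $e^{-k}/|s+1|$ on the whole spectrum of $L$.

Next, $\phi_{j-1}(L)=(I-L/\kappa)^{j-1}\ge0$ for $j\le k+1$. For larger $j$, we have $T_{j-1}/h_{j-1}=k+1$, so Theorem 1 gives $\nu(\phi_{j-1}(L)b)\lesssim e^{-ck}$. Taking positive parts therefore adds an error $\lesssim e^{-ck}S(s)$, where
$$S(s):=\sum_{j\le J}h_j|\psi_j(s)|\le T_J\le2(k+1).$$
For $s\ne0$, the terms with $h_j|s|\le1$ contribute at most $(k+1)/|s|$ to $S(s)$. If $j_0$ is the first remaining index, then
$$h_j|\psi_j(s)|\le|\psi_{j-1}(s)|/|s|\le2^{-(j-j_0)/2}/|s|\qquad(j\ge j_0).$$
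Hence $S(s)\lesssim k/|s+1|$, and (4) follows after decreasing $c$. □

**Remark 1:** The functions $\psi_j$ are the transfer functions to the states of a chain of $N$ positive first-order lags. Thus, for arbitrary $B,C\ge0$, one chain per input gives a stable positive model of order $mN$ with
$$\|G(s)-G_r(s)\|_{\rm F}\lesssim e^{-cN/\log\kappa}\,\|C\|_2\|B\|_{\rm F}/|s+a|.$$
This controls both the $H^2$ and the $H^\infty$ error.

**Remark 2:** Identity (6) is Newton's interpolation formula. Uniformization [10] uses $h_j=1/(\kappa a)$ throughout. Taking the $1/h_j$ to be all eigenvalues of $L$ in decreasing order gives an exact positive cascade of length $n$, by a theorem of Micchelli and Willoughby [12]; see also Miclo [13]. Theorem 1 is what permits geometrically growing steps. We were led to it by Sağlam's inequalities [14], which show that symmetry and positivity together restrict the time variation of heat flow.

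## V. Construction for Problem 0

List the ports first and write
$$L=\begin{pmatrix}L_P&-W^\top\\-W&L_I\end{pmatrix},\qquad W\ge0 .$$
The spectrum of $L_I$ lies in $[a,\kappa a]$, and $\|W\|_2\le\kappa a$. We keep the ports and replace the interior by cascades.

> **Algorithm 1:** Cascade reconstruction on a graph $\mathcal H$ containing $\mathcal F_{m,N}$.
>
> 1. Apply Theorem 2 to $-L_I$ and each column $We_i$, obtaining steps $h_j$ and vectors $b_{ij}\ge0$.
> 2. With $z_{i0}:=(x_P)_i$, form the model
> $$\dot x_P=-L_Px_P+\sum_{i,j}W^\top b_{ij}z_{ij}+u,\qquad h_j\dot z_{ij}=z_{i,j-1}-z_{ij},\qquad y_r=x_P.\tag{7}$$
> 3. Transfer (7) from $\mathcal F_{m,N}$ to $\mathcal H$ by the node splitting in Appendix A.

**Theorem 3:** *If $\mathcal H$ contains $\mathcal F_{m,N}$, then every system (1) satisfying assumptions 1 and 2 obeys*
$$\mathcal E_0(\mathcal H)\lesssim\sqrt m\,\kappa^2e^{-cN/\log\kappa}\tag{8}$$
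*and, independently of $\kappa$,*
$$\mathcal E_0(\mathcal H)\,\|G\|_{H^2}\lesssim m\,a^{-1/2}e^{-c\sqrt N}.\tag{9}$$
*For a square grid with $r$ nodes and two opposite corners marked, both bounds hold with $N$ replaced by $r$.*

*Proof:* By Lemma 1, it suffices to consider the fan. Place the $m$ chains of (7) consecutively along its path. Then (7) has the required signs and zero pattern. Eliminating the interior states gives
$$G=(sI+L_P-F)^{-1},\qquad G_r=(sI+L_P-F_r)^{-1},$$
where $F:=W^\top(sI+L_I)^{-1}W$ and $F_re_i:=\sum_j\psi_jW^\top b_{ij}$. By Theorem 2,
$$\delta:=a^{-1}\sup_{s\in\mathbb C_+}\|F(s)-F_r(s)\|_2\lesssim\sqrt m\,\kappa^2e^{-cN/\log\kappa}.$$
If $\delta>1/2$, then (8) follows from $\mathcal E_0(\mathcal H)\le1$.

Suppose that $\delta\le1/2$. Since $\|G(s)\|_2\le1/a$, the matrix $I+G(F-F_r)$ is invertible on $\mathbb C_+$, and so is $sI+L_P-F_r$. The chains are stable, so the Schur determinant formula shows that (7) is stable. Moreover, $G_r=(I+G(F-F_r))^{-1}G$, whence $\|G-G_r\|_{\rm F}\le2\delta\|G\|_{\rm F}$ on $\mathbb C_+$. This proves (8).

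For (9), take $M\ge a$ and replace $L$ by
$$L':=MI-M^2(MI+L)^{-1}.$$
This matrix is symmetric, has nonpositive off-diagonal entries, and has spectrum in $[a/2,M]$. An eigenvalue $\lambda$ becomes $\lambda'=M\lambda/(M+\lambda)$, and
$$\|e^{-\lambda t}-e^{-\lambda't}\|_{L^2}^2=\frac{\lambda\lambda'}{2M^2(\lambda+\lambda')}\le\frac1{2M}.$$
The new transfer function $G'$ therefore satisfies $\|G-G'\|_{H^2}^2\le m/(2M)$ and $\|G'\|_{H^2}^2\le m/a$. Apply (8) to $G'$ with $\kappa':=2M/a$. The left side of (9) is then
$$\lesssim m\,a^{-1/2}\big(\kappa'^{-1/2}+\kappa'^2e^{-cN/\log\kappa'}\big).$$
Choose $\log\kappa'=\frac12\sqrt{cN}$. If this would give $\kappa'<2$, then $N$ is bounded and the zero model suffices.

The last assertion follows from Lemma 2. Grids with $q<8$ are again covered by the zero model. □

To show that the exponents are optimal, we use a classical argument of Newman [15] in the following form.

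**Lemma 4:** *Let $H(s)=\int d\mu(\lambda)/(s+\lambda)$ belong to $H^2$, where $\mu$ is a probability measure on $(0,\infty)$. Suppose that $d\mu\ge\rho\,d\lambda/\lambda$ on $[1/\kappa,1]$. Then every real, stable, strictly proper $H_r$ of order at most $r$ satisfies*
$$\|H-H_r\|_{H^2}\ge2^{-1/2}\rho\,(\log\kappa)\,e^{-\pi^2r/\log\kappa}.$$

*Proof:* See Appendix C. □

**Theorem 4:** *For all $m,r\ge1$ and $\kappa\ge2$, there is a system (1) satisfying assumptions 1 and 2 with $a=1/\kappa$ and*
$$\mathcal E_{\rm free}\,\|G\|_{H^2}\ge\tfrac12e^{-\pi^2r/\log\kappa}.$$

*Proof:* Apply Lemma 4 to $d\mu=d\lambda/(\lambda\log\kappa)$ on $[1/\kappa,1]$. Finitely supported probability measures on this interval approximate $H$ arbitrarily well in $H^2$. Each is the spectral measure, at the first node, of a symmetric tridiagonal matrix $L$ with negative entries next to the diagonal and spectrum equal to its support. Make that node a port, and add $m-1$ isolated ports with $L_{ii}=1$. □

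In Theorem 4 we have $\|G\|_{H^2}^2\le m\kappa/2$. Consequently, for two ports and relative accuracy $\delta\le\kappa^{-2}$, the worst-case order is
$$\Theta\big(\log\kappa\,\log(1/\delta)\big),$$
both for unconstrained models and for positive models on a square grid. Taking $\log\kappa=\sqrt r$ in Theorem 4 shows that the square root in (9) is also necessary.

**Remark 3:** Some condition on the graph is needed. Mark all four corners of the grid, in cyclic order. Fomin's theorem [16] implies that a convergent walk-generating matrix $R$ of a planar network with nonnegative weights satisfies $R_{13}R_{24}\le R_{14}R_{23}$ for four boundary nodes in this order. This applies to $(I-A_r)^{-1}$, and hence to $G_r(1)$. The network with just the two edges $\{1,3\}$ and $\{2,4\}$ violates the inequality. Evaluation at $s=1$ is continuous on $H^2$, so its error on the grid is bounded below independently of $q$.

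## VI. Application to the Heat Network

Let $\Delta_K$ be the adjacency matrix of the $K\times K$ grid minus $4I$. After rescaling time and the input, the example in [1] has $A=\Delta_K$, with ports at two opposite corners. The clusters are $r=q^2$ squares of side $\ell=K/q$. The experiments there use $q=4$ and $K$ up to $1000$. Counting edges within and between clusters gives
$$A_r^{(0)}=\ell^{-1}\Delta_q-\alpha I.\tag{10}$$
This matrix is already stable for $\alpha=0$.

Let $g_{ij}$ be the entries of the impulse response of $G$. Define $g_*(t):=\int e^{-\lambda t}d\mu_*(\lambda)$, where $\mu_*$ is the convolution of the density $\sqrt{x(4-x)}/(2\pi)$ on $[0,4]$ with itself. The best relative error of a first-order approximation to $g_*$ is
$$\mathcal E_*:=\inf_{\theta\in\mathbb R,\ d>0}\frac{\|g_*-\theta e^{-dt}\|_{L^2}}{\|g_*\|_{L^2}}.$$

**Lemma 5:** *The following statements hold.*

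1. *The density of $\mu_*$ is at least $3\lambda^2/(32\pi)$ on $[0,1]$, and $g_*,\,tg_*\in L^2$.*
2. *We have $0\le g_{ij}\le g_*$. As $K\to\infty$, $g_{11}=g_{22}\to g_*$ and $g_{12}=g_{21}\to0$ in $L^2$.*
3. *$\mathcal E_*>0$.*

*Proof:* See Appendix D. □

**Theorem 5:** *For the heat network, $\mathcal E_0\lesssim e^{-c\sqrt r}$ uniformly in $K$. Conversely, for every $q\ge2$,*
$$\liminf_{K\to\infty}\mathcal E_{\rm free}\gtrsim e^{-11\sqrt r}.$$

*Proof:* Replace $A$ by $A-\eta I$, where $0<\eta\le1$. By Lemma 5, this changes $G$ by at most $2\eta\|tg_*\|_{L^2}$ in $H^2$, and it does not increase $\|G\|_{H^2}$. The shifted $L$ has spectrum in $[\eta,9]$. Since $g_{11}(t)\ge e^{-4t}$, we have $\|G\|_{H^2}\gtrsim1$. Theorem 3 gives
$$\mathcal E_0\lesssim\eta+\eta^{-2}e^{-cr/\log(9/\eta)}.$$
For large $r$, choose $\log(9/\eta)=\frac12\sqrt{cr}$. For bounded $r$, use $\mathcal E_0\le1$.

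For the lower bound, apply Lemma 4 to $\mu_*$ with $\rho=3\kappa^{-3}/(32\pi)$ and $\log\kappa=\pi\sqrt{r/3}$. Every model of order $r$ is then at distance $\gtrsim e^{-2\pi\sqrt{3r}}$ from $g_*$. Since $2\pi\sqrt3<11$, statement 2 of Lemma 5 completes the proof. □

The box behaves differently, because it inherits the small couplings $1/\ell$ from (10).

**Theorem 6:** *Consider any sequence of instances of Problem 1 for the heat network with $q\ge4$, $\ell\to\infty$, and arbitrary permitted parameters $\alpha,\epsilon,\gamma$. If $\alpha=0$ throughout, or if $q\to\infty$, then*
$$\liminf\mathcal E_1\ge\mathcal E_*>0 .$$

*Proof:* The unit Perron vector $v$ of $\Delta_q$ has entries $\frac2{q+1}\sin\frac{\pi i}{q+1}\sin\frac{\pi j}{q+1}$. By (10),
$$\bar A_r=\ell^{-1}\Delta_q-\alpha I+\tau vv^\top,\qquad0\le\tau\le\alpha+4/\ell.$$
The entries of $vv^\top$ are at most $\rho:=4/(q+1)^2\le4/25$.

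Let $A_r$ be feasible. Its off-diagonal entries are at most $h:=2/\ell+\rho\alpha$. Each row has at most five nonzero entries, so each row sum is at most $-\alpha+5\rho\tau\le-\alpha/5+4/\ell$.

Assume $\ell\ge64$, and put $\sigma:=\ell^{-1/2}$ and $\zeta:=\sigma/2+\alpha/5$. The row sums of $\sigma I-A_r$ are at least $\zeta$. Hence this matrix and its principal submatrices have nonnegative inverses with row sums at most $1/\zeta$.

List one marked corner first and write
$$A_r=\begin{pmatrix}-d&\xi^\top\\\eta&A'\end{pmatrix},\qquad p(t):=(e^{tA_r})_{11},\qquad f(t):=\xi^\top e^{tA'}\eta .$$
Here $d>0$, and variation of constants gives
$$p=e^{-dt}+e^{-dt}*f*p\ \ge\ e^{-dt}.$$
The corner has two neighbors. Thus the Laplace transforms satisfy $\hat f(\sigma)\le2h^2/\zeta$ and $\hat p(\sigma)\le1/\zeta$, and
$$\hat f(\sigma)\hat p(\sigma)\le\delta:=2\big(4\ell^{-1/2}+5\rho\,\mathbf 1_{\alpha>0}\big)^2 .$$
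Under either hypothesis of the theorem, $\delta\to0$. Young's convolution inequality yields
$$\|e^{-\sigma t}p-e^{-(d+\sigma)t}\|_{L^2}\le\delta\|e^{-(d+\sigma)t}\|_{L^2}\le\delta\|p\|_{L^2}.$$

The reduced impulse response $g_r$ from this port to itself is a nonnegative multiple of $p$. Therefore $e^{-\sigma t}g_r$ lies within $\delta\|g_r\|_{L^2}$ of a first-order response. By the triangle inequality,
$$\mathcal E_*\|g_*\|_{L^2}\le\sigma\|tg_*\|_{L^2}+(1+\delta)\|g_*-g_r\|_{L^2}+\delta\|g_*\|_{L^2}.$$
Thus $\|g_*-g_r\|_{L^2}\ge(\mathcal E_*-o(1))\|g_*\|_{L^2}$ at both ports, uniformly over feasible models. Lemma 5 gives $g_{ii}\to g_*$ and $\|G\|_{H^2}^2\to2\|g_*\|_{L^2}^2$, which proves the claim. □

When both the number and the size of the clusters grow, the optimal value of Problem 0 therefore tends to zero, while that of Problem 1 does not. This is consistent with the experiments in [1], which compare the iterates of two local methods rather than optimal values.

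## VII. Concluding Remarks

For undirected networks with two ports, positivity and a square-grid interconnection structure increase the worst-case reduced order by only a constant factor. The same holds for any fixed number of ports when the reduced graph contains a fan on a fixed fraction of its nodes. In the heat example of [1], the Perron–Frobenius box is the only one of the three constraints that prevents convergence.

Our upper bounds are asymptotic. The constant $c$ supplied by the proofs is very small, so they give no useful numerical guarantee at $r=16$. The construction also uses directed weights, some of them large, as Problem 0 permits. It would be useful to find the best constant in Theorem 1, and a set of stable matrices that retains the optimal rate while being as easy to project onto as the box.

## Appendix

### A. Proof of Lemma 1

A deleted edge is given weight zero, and a deleted node is made an isolated stable state. It remains to undo the merging of an unmarked node $j$ into a neighbor $i$.

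Let $(A',B',C')$ be admissible on the merged graph. Write $A'=A''+e_i\xi^\top+\eta e_i^\top$, where $A''$ is Metzler and uses only edges of $\mathcal H$, and $\xi,\eta\ge0$ are supported on neighbors of $j$ other than $i$. For $M\ge1$, place a state $z$ at $j$ and set
$$\dot x=A''x+\eta z+Me_i(z-x_i)+B'u,\qquad\dot z=M\xi^\top x+M^2(x_i-z),\qquad y=C'x.$$
This model has the signs and zero pattern required on $\mathcal H$. Eliminating $z$ replaces $A'$ by $A'+D(s)$, where
$$D(s)=\frac{\eta(M\xi-se_i)^\top-se_i(\xi+Me_i)^\top}{s+M^2}.$$
Uniformly on $\mathbb C_+$, we have $\|D(s)\|_2=O((1+|s|)/M)$ and $\|(sI-A')^{-1}\|_2=O(1/(1+|s|))$, with constants depending on the given model.

For large $M$, the matrix $sI-A'-D(s)$ is therefore invertible on $\mathbb C_+$, and the enlarged model is stable. Its transfer function differs from the given one by $O(M^{-1}(1+|s|)^{-1})$, which tends to zero in $H^2$. □

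### B. Proof of Lemma 2

Denote the node in row $i$ and column $j$ by $(i,j)$. Define two sets:

- $\mathcal T_1$ consists of column $1$, the node $(1,q-1)$, and all $(i,j)$ with $i\equiv1\pmod4$ and $j\le q-2$.
- $\mathcal T_2$ consists of column $q$ and all $(i,j)$ with $i\equiv3\pmod4$ and $j\ge3$.

These sets are connected, disjoint, and adjacent. Merge them into the marked corners $(1,1)$ and $(q,q)$, respectively.

In each even row $i\le q-1$, take columns $2,\dots,q-1$. Join consecutive segments through the intervening odd row $i'$, using $(i',2)$ if $i'\equiv3\pmod4$ and $(i',q-1)$ otherwise. The result is a path disjoint from $\mathcal T_1\cup\mathcal T_2$.

Every node of this path in columns $3,\dots,q-2$ has one vertical neighbor in each of $\mathcal T_1,\mathcal T_2$. There are $\lfloor(q-1)/2\rfloor(q-4)\ge3r/16$ such nodes. Merging the other path nodes into them and deleting the surplus gives $\mathcal F_{2,N}$ with $N=\lfloor3r/32\rfloor\ge r/16$. □

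### C. Proof of Lemma 4

Let $-z_i$ be the poles of $H_r$, counted with multiplicity, and put $\Theta(s):=\prod_i(s-z_i)/(s+\bar z_i)$. This function is real on the real axis and has modulus one on the imaginary axis. The function $\Theta^2/(s+1)$ has $H^2$ norm $2^{-1/2}$. It is orthogonal to $H_r$, because it vanishes to sufficient order at the reflected poles. Pairing it with $H-H_r$ gives
$$2^{-1/2}\|H-H_r\|_{H^2}\ge\int\frac{\Theta(\lambda)^2}{\lambda+1}\,d\mu\ge\frac\rho2\int_{1/\kappa}^1\Theta(\lambda)^2\frac{d\lambda}\lambda .$$
Each factor of $\Theta$ satisfies
$$\int_{1/\kappa}^1\log\Big|\frac{\lambda-z_i}{\lambda+\bar z_i}\Big|\frac{d\lambda}\lambda\ge\int_0^\infty\log\frac{\big|\lambda-|z_i|\big|}{\lambda+|z_i|}\frac{d\lambda}\lambda=-\frac{\pi^2}2 .$$
Jensen's inequality for the probability measure $d\lambda/(\lambda\log\kappa)$ now gives
$$\int_{1/\kappa}^1\Theta(\lambda)^2\frac{d\lambda}\lambda\ge(\log\kappa)\,e^{-\pi^2r/\log\kappa}.\qquad\square$$

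### D. Proof of Lemma 5

1\) The factor $\sqrt{4-x}$ is at most $2$ on $[0,4]$ and at least $\sqrt3$ on $[0,1]$. Also $\int_0^\lambda\sqrt{x(\lambda-x)}\,dx=\pi\lambda^2/8$. The density of $\mu_*$ is thus at most $\lambda^2/(8\pi)$ everywhere and at least $3\lambda^2/(32\pi)$ on $[0,1]$. In particular, $g_*(t)\le\min(1,t^{-3})$.

2\) We have $g_{ij}(t)=e^{-4t}\sum_lN_{ij}(l)t^l/l!$, where $N_{ij}(l)\le4^l$ counts walks of length $l$ between the ports. As $K$ increases, $g_{11}$ increases to the corner response of the infinite quadrant. This response is $g_*$, because the quadrant is a product of two half-lines, each with the semicircle spectral measure on $[0,4]$ at its end node.

Positive semidefiniteness of $e^{tA}$ gives $g_{12}\le g_{11}=g_{22}$. Moreover, $N_{12}(l)=0$ for $l<2K-2$, so $g_{12}\to0$ pointwise. Dominated convergence proves the $L^2$ statements.

3\) The unit vectors $\sqrt{2d}\,e^{-dt}$ tend weakly to zero as $d\to0$ and as $d\to\infty$. Their inner product with $g_*$ is positive and continuous in $d$, so it attains a maximum. Since $\mu_*$ is not a point mass, $g_*$ is not an exponential, and this maximum is less than $\|g_*\|_{L^2}$. □
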